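\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\fc}{\mathcal F}
\newcommand{\pc}{\mathcal P}
\newcommand{\mc}{\mathcal M}
\newcommand{\lc}{\mathcal L}
\newcommand{\gc}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\un}{^{(n)}}
\newcommand{\hout}{h^{\mathrm{out}}}

\title{Random coding with stationary encodings of multivariate ergodic sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the convolution law for typical block encodings also holds for stationary encodings, in which one random table is drawn for each encoded coordinate and then used at every site. The source is an ergodic finite-valued random field over any countably infinite amenable group, with aperiodic encoded coordinates. As the windows exhaust the group, the profile of entropy rates of the output converges in probability to the convolution of the source profile with a modular polymatroid. The windows may be replaced by arbitrary exhaustive sequences of partitions. If the outputs pass through independent memoryless channels, the same law holds for information rates. For F\o lner windows and encoded coordinates of positive entropy, the exceptional probability is doubly exponentially small. As a consequence, randomly labelled time-invariant trellis codes approach the distortion-rate function of every finite-alphabet memoryless source. For i.i.d.\ sources and noiseless outputs, we extend the law to all countably infinite sofic groups, with outer Rokhlin entropy in place of the entropy rate.
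\end{abstract}

\maketitle

\section{Introduction}

When the coordinates of a correlated source are encoded separately, the entropy profile of the output is bounded by the convolution of the source profile with the modular polymatroid given by the output alphabets. Matúš \cite{Ma07} proved that the bound is asymptotically attained for memoryless sources, and used this to study the entropy region. Matúš and Kupsa \cite{MK10} showed that almost all encodings of a bivariate ergodic source attain it. Kupsa \cite{Ku19} extended this to any number of coordinates and to all sources with the equipartition property, including ergodic fields over amenable groups.

These results concern \emph{block} encodings, where a random table is applied once, to one long block. The encodings that transform a stationary source into another stationary source are of a different kind. In a \emph{sliding-block} encoding, the same table is applied to every translate of a finite window. We ask whether the convolution law holds for them.

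Good stationary encodings are known to exist in many situations. Examples are the theorems of Sinai \cite{Si64} and Krieger \cite{Kr70}, stationary lossy coding \cite{GNO75,Gr77}, and the zero-error Slepian--Wolf theorem of Avni and Weiss \cite{AvW10}. They are obtained by special constructions, typically block codes placed along Rokhlin towers, and these say nothing about a typical table. The classical random coding theorems for trellis codes, such as \cite{VO74}, draw a fresh table at every time. Time-invariant trellis codes with randomly permuted labels were proposed by Mao, Gray and Linder \cite{MGL11}, on the basis of necessary conditions for optimality and of experiments.

The difficulty lies in the order of limits. The table is drawn first and contains finitely much randomness. The entropy rate is computed afterwards, over a region in which the same entries are used unboundedly often. Collision probabilities therefore do not multiply over the region. For a memoryless source on $\ZZ$ and an interval window, one can condition on the past and see a random tree code locally. A general partition, or a window in a general group, offers no such order.

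Our main result, Theorem~\ref{thm:main}, establishes the convolution law for stationary encodings of ergodic sources over every countably infinite amenable group, provided that the encoded coordinates are aperiodic. It covers random labellings of arbitrary exhaustive partitions, non-uniform labels and noisy outputs. Theorem~\ref{thm:windows} gives a doubly exponential bound on the exceptional probability for F\o lner windows and encoded coordinates of positive entropy. Corollary~\ref{cor:rd} is the resulting random coding theorem for time-invariant trellis codes over finite alphabets. Theorem~\ref{thm:sofic} carries the law to sofic groups, for instance free groups, in the case of i.i.d.\ sources and noiseless outputs. We are not aware of earlier results of this type for typical stationary encodings of multivariate sources. The theorems determine rates, and we do not claim that the source can be decoded from the output.

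The new tool is a comparison principle, Proposition~\ref{pro:domination}. It says that a random table is asymptotically at least as informative as any fixed stationary code of smaller rate, uniformly over the side information. Its proof couples several copies of the random table so that together they carry a prescribed message. No collision estimate for the random table is needed.

\section{Observables and their information rate}
\label{sec:rate}

Throughout, a countably infinite group $G$ acts ergodically by measure-preserving transformations on a standard probability space $(\Omega,\PP)$. A random point of $\Omega$ is denoted by $x$. Logarithms are natural.

An \emph{observable} is a measurable map $\alpha$ from $\Omega$ into a finite set. For $S\subset G$ we put $\alpha^S(x)=(\alpha(gx))_{g\in S}$. Thus $\alpha^G$ is an ergodic random field, and every ergodic finite-valued field arises in this way. The $\sigma$-field generated by $\alpha^G$ is denoted by $\fc(\alpha)$. We call $\alpha$ \emph{aperiodic} if $\alpha^G(gx)\neq\alpha^G(x)$ almost surely, for every $g\neq e$. In that case $\fc(\alpha)$ has no atoms. Non-constant i.i.d.\ fields are aperiodic, and so are ergodic fields of positive entropy rate over $\ZZ^d$.

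A \emph{noisy observable} $\alpha$ is given by a Markov kernel from $\Omega$ into a finite set. Here $\alpha^S$ is obtained by sampling the kernel at the points $gx$, $g\in S$. All samples, including those of different members of a tuple $(\alpha,\beta,\dots)$, are conditionally independent given $x$. Observables are a special case.

For amenable $G$, the \emph{information rate} is
$$\iota(\alpha)=\lim_S\frac{I(x;\alpha^S)}{|S|}=\lim_S\frac{H(\alpha^S)}{|S|}-H(\alpha|x),$$
where the limit is along a left F\o lner sequence. For an observable it is the usual entropy rate. We put $\iota(\alpha|\beta)=\iota(\alpha,\beta)-\iota(\beta)$. The following properties will be used.
\begin{itemize}
\item[(I1)] $0\leq\iota(\alpha|\beta,\gamma)\leq\iota(\alpha|\beta)\leq\iota(\alpha)\leq I(x;\alpha)$.
\item[(I2)] If $\alpha$ is an observable and $K\subset G$ is finite, then $\iota(\alpha|\beta)\leq H(\alpha|\beta^K)$.
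\item[(I3)] If the kernel of $\alpha$ is that of $\beta$ followed by a channel, then $\iota(\alpha)\leq\iota(\beta)$.
\end{itemize}
Property (I1) follows from $I(x;\alpha^S|\beta^S)=H(\alpha^S|\beta^S)-|S|H(\alpha|x)$. Property (I2) follows from $H(\alpha^S|\beta^{KS})\leq|S|H(\alpha|\beta^K)$ and $|KS\setminus S|=o(|S|)$. Property (I3) is the data processing inequality.

By (I2), $\iota(\alpha|\beta)=0$ whenever $\alpha,\beta$ are observables and $\alpha$ is $\fc(\beta)$-measurable. By (I2) and Fano's inequality, $\iota(\alpha|\beta)$ is small whenever the observable $\alpha$ can be guessed from some $\beta^K$ with small error probability. This bound depends only on the error probability and on the alphabet of $\alpha$.

\section{Multivariate sources and random encodings}
\label{sec:multi}

A multivariate source is a tuple of observables $X=(X_i)_{i\leq k}$. As in \cite{Ku19}, we write $\hat k=\{1,\dots,k\}$ and $X_I=(X_i)_{i\in I}$, and we encode the first $\ell$ coordinates, $1\leq\ell\leq k$. For amenable $G$, the \emph{profile} of the source is $h=(h_I)_{I\subset\hat k}$, where $h_I=\iota(X_I)$.

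For every $i\leq\ell$ we fix a finite alphabet $B_i$, a probability $Q_i$ on it, and a channel $W_i$ from $B_i$ into a finite set. Let
$$b_i=I(Q_i,W_i)$$
be the mutual information between the input and the output of $W_i$ when the input has law $Q_i$. We assume $b_i>0$ and put $b_J=\sum_{j\in J}b_j$. The convolution is
$$(h*b)_I=\min_{J\subset I\cap\hat\ell}\bigl(h_{I\setminus J}+b_J\bigr),\qquad I\subset\hat k.$$

The $i$-th encoder observes a finite $\fc(X_i)$-measurable partition $\pc_i\un$. We call the sequence $(\pc_i\un)_n$ \emph{exhaustive} if for every $C\in\fc(X_i)$ there are unions $C_n$ of atoms of $\pc_i\un$ with $\PP(C\triangle C_n)\to0$. The partitions need not be nested.

A \emph{random encoding} $f=(f_i)_{i\leq\ell}$ assigns to every atom of $\pc_i\un$ a label with law $Q_i$, all labels being independent. We write $f_i(x)$ for the label of the atom containing $x$. Once $f$ is drawn, the output $Y_i$ is the noisy observable with kernel $W_i(\cdot|f_i(x))$ for $i\leq\ell$, and $Y_i=X_i$ for $i>\ell$. The numbers $\iota(Y_I)$ are then functions of $f$.

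The basic case is that of uniform $Q_i$ and identity channels. Then $b_i=\ln|B_i|$, the numbers $\iota(Y_I)$ are entropy rates, and probabilities over $f$ are proportions of encodings.

\begin{pro}\label{pro:upper}
Let $Q_i^f$ be the law of $f_i(x)$ for a fixed $f$, and put $b_i^f=I(Q_i^f,W_i)$. If $G$ is amenable, then $\iota(Y_I)\leq(h*b^f)_I$ for all $I\subset\hat k$. For any $G$, if $X_1,\dots,X_\ell$ are aperiodic and the partitions are exhaustive, then $b^f\to b$ in probability.
\end{pro}

\begin{proof}
By (I1), $\iota(Y_I)\leq\iota(Y_{I\setminus J})+b_J^f$ for $J\subset I\cap\hat\ell$. The tuple $Y_{I\setminus J}$ is obtained by a channel from an $\fc(X_{I\setminus J})$-measurable observable. Hence its rate is at most $h_{I\setminus J}$.

Since $\fc(X_i)$ has no atoms, the largest probability of an atom of $\pc_i\un$ tends to zero. This probability bounds the variance of $Q_i^f(y)$, whose mean is $Q_i(y)$.
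\end{proof}

The main theorem says that a typical encoding asymptotically reaches this bound. Its proof is given in Section~\ref{sec:proofs}.

\begin{thm}\label{thm:main}
Let $G$ be a countably infinite amenable group and $X$ an ergodic source whose coordinates $X_1,\dots,X_\ell$ are aperiodic. For any exhaustive sequences of partitions,
$$\max_{I\subset\hat k}\bigl|\iota(Y_I)-(h*b)_I\bigr|\longrightarrow0$$
in probability over the random encoding, as $n\to\infty$.
\end{thm}

Aperiodicity cannot be omitted. If $G=\ZZ\times\ZZ_2$ and the second factor acts trivially, then every symbol of a noiseless output occurs twice. Its rate is at most $\frac12\ln|B_i|$, however large $h_i$ is.

The theorem is not confined to symbolic systems. Consider an aperiodic ergodic transformation of a compact metric space, with finite entropy $h$. It has a finite generator by \cite{Kr70}, and finite Borel partitions whose diameters tend to zero are exhaustive. So if the cells of a fine grid are coloured black and white at random, the resulting binary process has entropy rate close to $\min(h,\ln2)$ with high probability.

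\section{Sliding-block encodings}
\label{sec:sliding}

Let $F_n\subset G$ be finite windows that \emph{exhaust} $G$, that is, every element belongs to all but finitely many of them. The partitions $\pc_i\un$ according to the values of $X_i^{F_n}$ are exhaustive. The corresponding encodings are the sliding-block encodings with window $F_n$.

\begin{thm}\label{thm:windows}
Under the assumptions of Theorem~\ref{thm:main}, let the windows $F_n$ exhaust $G$ and form a left F\o lner sequence. Let $\eps>0$ and $0<\delta<\min_{i\leq\ell}h_i$. For all sufficiently large $n$, a random sliding-block encoding satisfies
$$\max_{I\subset\hat k}\bigl|\iota(Y_I)-(h*b)_I\bigr|\leq\eps$$
with probability at least $1-\exp\bigl(-e^{\delta|F_n|}\bigr)$.
\end{thm}

For small $\eps$, no $\delta>\min_{i\leq\ell}h_i$ is admissible. Indeed, $f_i$ is constant on the typical patterns of $X_i$ with probability at least $\exp(-e^{(h_i+o(1))|F_n|})$, and then $\iota(Y_i)=o(1)$.

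For $G=\ZZ$, both theorems apply also to the windows $\{1,\dots,n\}$, since a delay of an output does not change any rate.

Let us give three examples. First, take $k=1$, a uniform i.i.d.\ source on an alphabet $A$ with $|A|\geq2$, and $B_1=A$. Over every countably infinite amenable group, almost all cellular automata with a sufficiently large window then have an image of entropy at least $\ln|A|-\eps$.

Second, take the stationary version of the random walk on $\ZZ_8\times\ZZ_8$ from \cite{Ku19}, whose profile is $(0,\frac32,\frac32,2)\ln2$. A typical pair of binary sliding-block encodings has profile close to $(0,1,1,2)\ln2$. In the sense of entropy rates, the outputs are almost independent fair coins and together retain almost all of the walk.

Third, let $k=1$ and $h_1\leq I(Q_1,W_1)$. Then the equivocation rate $\iota(X_1|Y_1)$ of a random stationary channel code tends to zero in probability.

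The opposite regime, where the source rate exceeds the information of the channel, gives a lossy coding theorem. Let $S_1,S_2,\dots$ be i.i.d.\ with law $P$ on a finite set $C$, let $B$ be finite, and let $d:C\times B\to[0,\infty)$ be a distortion measure. Put
$$D(R)=\min\{\EE\, d(S_1,\hat S): I(S_1;\hat S)\leq R\}.$$
For a finite set $A$ with $|A|\geq2$, a table $f:A^n\to B$ defines a time-invariant trellis code of rate $R=\ln|A|$. Its distortion is
$$D_f=\limsup_{N\to\infty}\EE\min_{u\in A^{N+n-1}}\frac1N\sum_{j=1}^N d\bigl(S_j,f(u_j,\dots,u_{j+n-1})\bigr).$$

\begin{cor}\label{cor:rd}
Let $Q$ be the law of a variable $\hat S$ attaining $D(R)$. If the entries of $f$ are independent with law $Q$, then $D_f\to D(R)$ in probability as $n\to\infty$.
\end{cor}

\begin{proof}
The converse of the source coding theorem gives $D_f\geq D(R)$. Let $W$ be the channel from $\hat S$ to $S_1$. Encode a uniform i.i.d.\ sequence on $A$ by $f$ and pass the labels through $W$. Since $I(Q,W)\leq R$, Theorem~\ref{thm:main} gives $\iota(Y)\to I(Q,W)$. (This is trivial if $I(Q,W)=0$.) As $Q^f\to Q$, the marginal of the output process tends to $P$ and its entropy rate tends to $H(P)$.

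The entropy of $N$ consecutive outputs is at least $N$ times the entropy rate. So their divergence from $P^N$ is at most $N\eta_f$ for all $N$, where $\eta_f\to0$ in probability. By Marton's inequality \cite{Mar86}, they can be coupled with $(S_1,\dots,S_N)$ so that the expected fraction of differing symbols is at most $\sqrt{\eta_f}$. Taking for $u$ the encoded sequence gives
$$D_f\leq\sum_{y,s}Q^f(y)W(s|y)d(s,y)+\sqrt{\eta_f}\,\max d,$$
and the right-hand side tends to $D(R)$.
\end{proof}

\section{Non-amenable groups}
\label{sec:nonamenable}

In this section the source is i.i.d. That is, $\Omega=(\prod_iA_i)^G$ carries a product measure with equal marginals, and $X$ is the symbol at the identity. We put $h_I=H(X_I)$. The channels are identities, so $b_i=H(Q_i)$.

If entropy is measured per site of a finite subset of $G$, the convolution law fails on every non-amenable group.

\begin{pro}\label{pro:nonamenable}
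Let $G$ be non-amenable, $k=1$, $X_1$ non-constant, $Q_1$ uniform, and let the windows exhaust $G$. Then, however small $H(X_1)$ is,
$$\lim_{n\to\infty}\ \inf_{S}\frac{\EE_fH(Y^S)}{|S|}=\ln|B_1|,$$
where $S$ runs over the non-empty finite subsets of $G$.
\end{pro}

\begin{proof}
Regard $B_1$ as a cyclic group and fix $L$. By Bowen's theorem \cite{Bo19}, all non-trivial Bernoulli shifts over $G$ factor onto each other. So some observable $\varphi:\Omega\to B_1^L$ generates a uniform i.i.d.\ field. Choose $\pc_1\un$-measurable $\varphi'=(\varphi'_1,\dots,\varphi'_L)$ with $H(\varphi|\varphi')\to0$. Each of the tables $f,f+\varphi'_1,\dots,f+\varphi'_L$ is uniformly distributed, and their outputs together determine $\varphi'$. Therefore
$$(L+1)\EE_fH(Y^S)\geq H(\varphi'^S)\geq|S|\bigl(L\ln|B_1|-H(\varphi|\varphi')\bigr).$$
Let $n\to\infty$ and then $L\to\infty$.
\end{proof}

The law is restored by a different notion of entropy. Following Seward \cite{Se19}, the \emph{outer Rokhlin entropy} $\hout(\alpha)$ is the infimum of $H(\beta)$ over all countably-valued measurable $\beta$ on $\Omega$ such that $\alpha$ is measurable with respect to $\beta^G$.

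Recall that $G$ is \emph{sofic} if there are finite sets $V_m$ and maps $\sigma_m:G\to\mathrm{Sym}(V_m)$ with the following property. For all $g,g'\in G$, a proportion $1-o(1)$ of the points $v\in V_m$ satisfies $\sigma_m(g)\sigma_m(g')v=\sigma_m(gg')v$ and, if $g\neq g'$, also $\sigma_m(g)v\neq\sigma_m(g')v$. Amenable groups and free groups are sofic.

\begin{thm}\label{thm:sofic}
Let $G$ be a countably infinite sofic group, let the source be i.i.d.\ with $X_1,\dots,X_\ell$ non-constant, and let the windows $F_n$ exhaust $G$. Let $\eps>0$ and $0<\delta<\min_{i\leq\ell}h_i$. For all sufficiently large $n$, a random noiseless sliding-block encoding satisfies
$$\max_{I\subset\hat k}\bigl|\hout(Y_I)-(h*b)_I\bigr|\leq\eps$$
with probability at least $1-\exp\bigl(-e^{\delta|F_n|}\bigr)$.
\end{thm}

The proof needs a substitute for the entropy rate. We obtain it from finite models, an idea that goes back to Bowen \cite{Bo10}.

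\begin{lem}\label{lem:model}
For an i.i.d.\ source over a sofic group, there is a function $\iota$ on observables that satisfies {\rm(I1)--(I3)} for observables, together with $\iota(X_I)=H(X_I)$ and $\iota\leq\hout$.
\end{lem}

\begin{proof}
Let $U(v)$, $v\in V_m$, be independent copies of $X$. For a local observable $\alpha=a(X^F)$, with $F$ finite, put $\alpha_m(v)=a\bigl((U(\sigma_m(s)v))_{s\in F}\bigr)$. Let $\iota(\alpha)$ be the limit of $H((\alpha_m(v))_{v\in V_m})/|V_m|$ along a fixed free ultrafilter. Another representation of $\alpha$ changes the field at $o(|V_m|)$ sites only, so $\iota(\alpha)$ is well defined.

For local $\alpha,\beta$ and all but $o(|V_m|)$ points $v$, the tuple $\bigl(\alpha_m(v),(\beta_m(\sigma_m(g)v))_{g\in K}\bigr)$ has the law of $(\alpha,\beta^K)$. Shannon's inequalities now give (I1)--(I3), and clearly $\iota(X_I)=H(X_I)$. In particular, $|\iota(\alpha)-\iota(\beta)|\leq H(\alpha|\beta)+H(\beta|\alpha)$. So $\iota$ extends by continuity to all observables and keeps these properties.

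Let $\alpha$ be measurable with respect to $\beta^G$, where $\beta$ is countably-valued. Then $H(\alpha|\beta'^K)$ is arbitrarily small for a finite-valued function $\beta'$ of $\beta$ and a finite $K$. Since $\iota(\alpha)\leq H(\beta')+H(\alpha|\beta'^K)$, we get $\iota(\alpha)\leq H(\beta)$.
\end{proof}

\section{Proofs of main theorems}
\label{sec:proofs}

We treat two settings together.
\begin{itemize}
\item[(A)] $G$ is amenable and $\iota$ is the information rate. A finite set $T\subset G$ is \emph{large} if it is sufficiently left invariant, which also makes $|T|$ large. We put $R(\xi|\eta)=\iota(\xi|\eta)$.
\item[(S)] $G$ is sofic, the source is i.i.d., there is no noise, and $\iota$ is given by Lemma~\ref{lem:model}. A finite set $T$ is \emph{large} if $|T|$ is sufficiently large. We put $R(\xi|\eta)=H(\xi|\eta)$.
\end{itemize}
In both settings $R(\xi|\eta)\leq H(\xi)$ for observables $\xi,\eta$.

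The first two lemmas contain the main idea. They compare a random table with an arbitrary code of $L$ times larger rate, of which only a fraction $1/L$ is revealed.

\begin{lem}\label{lem:code}
Let $0<b'<I(Q,W)$ and $\theta>0$, where $Q$ is a probability on a finite set $B$. There are an integer $L$, a number $t>0$, a finite set $\mc$ and random words $c(m)\in B^L$, $m\in\mc$, such that
\begin{itemize}
\item $\ln|\mc|\geq Lb'$ and $\ln2+t\ln|\mc|\leq L\theta$;
\item every letter of every $c(m)$ has law exactly $Q$;
\item a fixed decoder recovers $m$ from the output of $W^L$ with input $c(m)$, with error probability at most $t$ for every $m$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $t\in(0,1)$ with $tb'<\theta/2$ and put $|\mc|=\lceil e^{Lb'}\rceil$. The first condition holds for large $L$.

Draw $2|\mc|$ groups of $L$ codewords each, all letters being independent with law $Q$. The rate of this code tends to $b'$. By Shannon's random coding theorem \cite{CT06}, its expected average error tends to zero. Call a group \emph{balanced} if, at every position, the empirical law of its letters is pointwise at most $Q/(1-t/2)$. By Hoeffding's inequality, a given group is balanced with probability $1-o(1)$. So for large $L$ some realization has $|\mc|$ balanced groups, each with average error at most $t/2$. Index them by $\mc$.

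With probability $1-t/2$, let $c(m)$ be a uniformly chosen word of the group $m$. Otherwise, let it have independent letters whose laws make up the difference to $Q$. This is possible because the group is balanced.
\end{proof}

\begin{lem}\label{lem:replacement}
Let $L$, $\mc$ and $\theta$ be as in Lemma~\ref{lem:code}. Let $f$ label the atoms of a finite partition independently with law $Q$, and let $Y$ be the output through $W$. Let $Z:\Omega\to\{0,\dots,N\}$ and $\varphi:\Omega\to\mc$ be constant on the atoms. For $\Lambda\subset\{0,\dots,N\}$, let $\varphi_\Lambda$ equal $\varphi$ where $Z\in\Lambda$, and a blank symbol elsewhere. If $\Lambda$ contains each index independently with probability $1/L$, then for every noisy observable $\gamma$,
$$\EE_f\,\iota(Y,Z,\gamma)\geq\EE_\Lambda\,\iota(\varphi_\Lambda,Z,\gamma)-\theta.$$
\end{lem}

\begin{proof}
Let $Y_r$ and $\varphi_r$ be $Y$ and $\varphi$ on $\{Z=r\}$, and blank elsewhere. By (I3),
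$$\iota(Y,Z,\gamma)=\iota(Y_0,\dots,Y_N,Z,\gamma).$$
The kernel of $Y_r$ depends only on the labels of the atoms in $\{Z=r\}$, and these families of labels are independent for different $r$.

Fix $r$ and a noisy observable $\beta$. For every atom $w\subset\{Z=r\}$ draw, independently, a word $(f^1(w),\dots,f^L(w))$ with the law of $c(\varphi(w))$. For each $j$ separately, $f^j$ has the same law as the restriction of $f$ to these atoms. Let $Y_r^j$ be the corresponding outputs. By the chain rule, (I1) and (I2),
\begin{align*}
L\,\EE\,\iota(Y_r|\beta)&=\EE\sum_{j\leq L}\iota(Y_r^j|\beta)\geq\EE\,\iota(Y_r^1,\dots,Y_r^L|\beta)\\
&\geq\iota(\varphi_r|\beta)-\EE\,H(\varphi_r|Y_r^1,\dots,Y_r^L).
\end{align*}
The outputs show whether $Z=r$. On that event, the decoder recovers $\varphi$ with an error probability whose mean over the tables is at most $t$. By Fano's inequality, the last expectation is at most $\PP(Z=r)(\ln2+t\ln|\mc|)$. Dividing by $L$ and adding $\iota(\beta)$, we obtain
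\begin{equation}\label{eq:step}
\EE\,\iota(Y_r,\beta)\geq\Bigl(1-\frac1L\Bigr)\iota(\beta)+\frac1L\,\iota(\varphi_r,\beta)-\theta\,\PP(Z=r).
\end{equation}

Apply \eqref{eq:step} successively for $r=0,\dots,N$. At step $r$, let $\beta$ consist of $Z$, $\gamma$, the outputs $Y_{r'}$ with $r'>r$, and the observables $\varphi_{r'}$ with $r'<r$, $r'\in\Lambda$. Its kernel is independent of the labels in $\{Z=r\}$, so we may condition on it. The losses add up to $\theta$.
\end{proof}

The next three lemmas prepare the structured codes with which the random table will be compared. Their ingredients are standard.

\begin{lem}\label{lem:lists}
Let $\xi,\eta$ be observables and $t>0$. For all large $T$ there are lists $\lc_T(v)$, each containing at most $e^{|T|(R(\xi|\eta)+t)}$ words, such that $\PP\bigl(\xi^T\notin\lc_T(\eta^T)\bigr)\leq t$.
\end{lem}

\begin{proof}
In setting (A), list the words $w$ with $\PP(\xi^T=w|\eta^T=v)\geq e^{-|T|(R(\xi|\eta)+t)}$. The Shannon--McMillan theorem for amenable groups \cite{Ki75} says that the information function of an ergodic field, divided by $|T|$, converges in $L^1$ to the entropy rate along F\o lner sets. Apply it to $(\xi,\eta)$ and to $\eta$.

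In setting (S), use the same threshold for the product $\prod_{s\in T}\PP(\xi=w_s|\eta=v_s)$. A Bernoulli shift is mixing. Hence the averages of a bounded function over $T$ converge in $L^2$ to its mean as $|T|\to\infty$, whatever the shape of $T$. Apply this to the conditional information function of $\xi$ given $\eta$.
\end{proof}

A \emph{castle} is a finite family of finite \emph{shapes} $T_j\subset G$ and measurable \emph{bases} $E_j\subset\Omega$ such that the \emph{levels} $sE_j$, $s\in T_j$, are pairwise disjoint. Its \emph{index} is the observable $Z$ that equals $(j,s)$ on $sE_j$ and $0$ outside the levels. The first paragraph of the next proof is the random colouring argument of Abért and Weiss \cite{AbW13}.

\begin{lem}\label{lem:castle}
Let $X_i$ be aperiodic and $t>0$. For every large $T$, let $C_T$ be an event of probability at most $t$. There is a castle with $\fc(X_i)$-measurable bases, and with shapes as large as we wish, such that
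$$\iota(Z)\leq t,\qquad\sum_j|T_j|\,\PP(E_j\setminus C_{T_j})\geq1-3t.$$
\end{lem}

\begin{proof}
Let $p$ be a probability on $\{0,1\}$ with $0<H(p)<t$. We claim that for every observable $\zeta$ and finite $K\subset G$ there is an $\fc(X_i)$-measurable $z:\Omega\to\{0,1\}$ such that the law of $(\zeta,z^K)$ is arbitrarily close to the product of the law of $\zeta$ with $p^K$. Take a finite $F\subset G$ and label the values of $X_i^F$ independently with law $p$. This defines a random $z$. Let $x,x'$ be independent points. By aperiodicity, the $2|K|$ patterns $X_i^F(gx)$, $X_i^F(gx')$, $g\in K$, are distinct with probability tending to one as $F$ increases to $G$. So the random number $\PP(\zeta=a,z^K=w)$ has first moment tending to $\PP(\zeta=a)p^K(w)$, and second moment tending to the square of this value. The claim follows.

The Bernoulli shift $(\{0,1\}^G,p^G)$ is a free action. It has a castle $(T_j,E'_j)$ with large shapes whose levels have total measure greater than $1-t$. In setting (A), this is the Rokhlin lemma of Ornstein and Weiss \cite{OW87}, see also \cite[Chapter 4]{KL16}. In setting (S), fix $M$. Any set $D$ of positive measure has $M$ translates $s^{-1}D$, by distinct elements $s$, whose intersection has positive measure. By freeness, the intersection contains a set $E$ of positive measure with the sets $sE\subset D$ disjoint. An exhaustion argument fills the space with such towers, and we keep finitely many of them.

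The shapes are now fixed. Approximate the bases $E'_j$ by sets depending on finitely many coordinates. Pull these sets back by the equivariant map $x\mapsto z^G(x)$, where $z$ is given by the claim for $\zeta=(1_{C_{T_j}})_j$ and a sufficiently large $K$. We obtain sets $E_j''$ whose levels overlap in arbitrarily small measure, and $\PP(E_j''\setminus C_{T_j})$ is arbitrarily close to $p^G(E'_j)(1-\PP(C_{T_j}))$.

Let $E_j$ consist of the points $x\in E_j''$ such that no $sx$, $s\in T_j$, lies in a second level. These sets form a castle, and the second inequality holds because $(1-t)^2>1-3t$. The index is $\fc(z)$-measurable, so $\iota(Z)\leq H(z)\leq t$.
\end{proof}

\begin{lem}\label{lem:hash}
Let $X_i$ be aperiodic, $\xi$ an $\fc(X_i)$-measurable observable, $\eta_1,\dots,\eta_q$ arbitrary observables, $\rho\geq0$ and $\eps>0$. There is an $\fc(X_i)$-measurable observable $\psi$ with $H(\psi)\leq\rho+\eps$ and
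$$\iota(\xi|\psi,\eta_a)\leq\bigl(R(\xi|\eta_a)-\rho\bigr)^++\eps,\qquad a\leq q.$$
\end{lem}

\begin{proof}
We begin with an estimate. Consider a castle whose shapes have at least $M$ elements. Let $\nu$ take non-negative integer values, vanish outside the bases, and be at most $2e^{\lambda|T_j|}$ on $E_j$, where $\lambda\geq0$ is fixed. Then
\begin{equation}\label{eq:sparse}
H(\nu)\leq\lambda+o(1),\qquad M\to\infty.
\end{equation}
Indeed, take the probability $\pi$ with $\pi(0)=1-u$ and $\pi(m)$ proportional to $m^{-1-u}$ for $m\geq1$. The bases have total measure at most $1/M$, so
$$H(\nu)\leq-\EE\ln\pi(\nu)\leq-\ln(1-u)+(1+u)\lambda+O_u(1/M),$$
and $u>0$ is arbitrary.

Write $R_a=R(\xi|\eta_a)$ and fix a small $t>0$. Take the lists of Lemma~\ref{lem:lists} for the pairs $(\xi,\eta_a)$, with parameter $t/q$. Let $C_T$ be the event that $\xi^T$ misses one of its lists, and take a castle from Lemma~\ref{lem:castle}. For each $j$, let $\chi_j$ be a uniformly random map from the values of $\xi^{T_j}$ into $\{1,\dots,\lceil e^{\rho|T_j|}\rceil\}$. Put $\psi=\chi_j(\xi^{T_j})$ on $E_j$, and $\psi=0$ outside the bases.

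For $x\in E_j\setminus C_{T_j}$, the $a$-th \emph{sublist} consists of the words of the $a$-th list that $\chi_j$ maps to $\psi(x)$. Besides the true word, it contains on average at most $e^{|T_j|(R_a-\rho+t)}$ words. Call $x$ \emph{good} if, for every $a$, its sublist has at most $1+e^{|T_j|(R_a-\rho+2t)}$ words. By Markov's inequality, this fails with probability at most $qe^{-t|T_j|}$. For large shapes we can therefore fix the maps $\chi_j$ so that the points $sx$, with $x\in E_j$ good and $s\in T_j$, have total measure at least $1-4t$.

At good points, let $\nu_a$ be the position of the true word in the $a$-th sublist, and let $\nu_a=0$ elsewhere. By \eqref{eq:sparse}, for large shapes,
$$H(\psi)\leq\rho+t,\qquad H(\nu_a)\leq(R_a-\rho)^++3t.$$
For a suitable finite $K$, the tuple $(\psi,\eta_a,\nu_a,Z)^K$ determines $\xi$ outside a set of measure $4t$. Namely, $Z$ locates the base point, $\eta_a$ and $\psi$ give its sublist, and $\nu_a$ selects the word. Hence $\iota(\xi|\psi,\eta_a)$ is at most $H(\nu_a)+\iota(Z)$ plus a Fano term that vanishes with $t$. It remains to take $t$ small.
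\end{proof}

We can now prove the comparison principle. The uniformity in $\gamma$ is essential, because $\gamma$ will contain the other random outputs, which vary with $n$.

\begin{pro}\label{pro:domination}
In setting {\rm(A)} or {\rm(S)}, let $X_i$ be aperiodic, let $(\pc_i\un)_n$ be exhaustive, and let $\psi$ be an $\fc(X_i)$-measurable observable with $H(\psi)<b_i$. For every $\eps>0$ there is $n_0$ such that
$$\EE_{f_i}\,\iota(Y_i,\gamma)\geq\iota(\psi,\gamma)-\eps$$
for all $n\geq n_0$ and all noisy observables $\gamma$ (all observables $\gamma$ in setting {\rm(S)}).
\end{pro}

\begin{proof}
Choose $b'$ with $H(\psi)<b'<b_i$. Take $L$ and $\mc$ from Lemma~\ref{lem:code}, applied to $Q_i$, $W_i$ and $\theta=\eps/4$. Let $0<t\leq\eps/4$ be small, with $H(\psi)+2t<(1-t)b'$. Take the lists of Lemma~\ref{lem:lists} for $\psi$ and a constant $\eta$. Let $C_T$ be the event that $\psi^T$ misses its list, and take a castle from Lemma~\ref{lem:castle}.

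For each level $(j,s)$, let $\chi_{j,s}$ be a map from the values of $\psi^{T_j}$ into $\mc$. Define
$$\varphi(sx)=\chi_{j,s}\bigl(\psi^{T_j}(x)\bigr),\qquad x\in E_j,\ s\in T_j,$$
and let $\varphi$ be constant outside the levels. It is $\fc(X_i)$-measurable. Let $\Lambda$ contain each value of $Z$ independently with probability $1/L$.

Choose the maps $\chi_{j,s}$ independently and uniformly. For large shapes, $\Lambda$ contains at least $(1-t)|T_j|/L$ levels of the $j$-th tower with probability at least $1-t$. Suppose it does, and let $x\in E_j\setminus C_{T_j}$. The probability that another word of the list agrees with $\psi^{T_j}(x)$ under all the maps $\chi_{j,s}$, $(j,s)\in\Lambda$, is at most
$$e^{|T_j|(H(\psi)+t)}\,|\mc|^{-(1-t)|T_j|/L}\leq e^{-t|T_j|}\leq t.$$
So we can fix the maps in such a way that, for a finite $K$, the observable $\psi$ can be guessed from $(\varphi_\Lambda,Z)^K$ with an error probability whose mean over $\Lambda$ is at most $5t$. The alphabet of $\psi$ does not depend on $t$. For $t$ small enough, Fano's inequality therefore gives $\EE_\Lambda\,\iota(\psi|\varphi_\Lambda,Z)\leq\eps/4$. By (I1),
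\begin{equation}\label{eq:erasure}
\EE_\Lambda\,\iota(\varphi_\Lambda,Z,\gamma)\geq\iota(\psi,\gamma)-\eps/4\qquad\text{for all }\gamma.
\end{equation}

Only now do we let $n\to\infty$. By exhaustiveness, there are $\pc_i\un$-measurable $Z'$ and $\varphi'$, with the same alphabets as $Z$ and $\varphi$, that differ from them on a set of measure $o(1)$. Define $\varphi'_\Lambda$ by means of $Z'$. By (I1) and (I2), $\iota(Z')\leq t+o(1)$ and
$$\iota(\varphi'_\Lambda,Z',\gamma)\geq\iota(\varphi_\Lambda,Z,\gamma)-o(1),$$
uniformly in $\Lambda$ and $\gamma$. Lemma~\ref{lem:replacement} and \eqref{eq:erasure} yield
$$\EE\,\iota(Y_i,\gamma)\geq\EE\,\iota(Y_i,Z',\gamma)-\iota(Z')\geq\iota(\psi,\gamma)-3\eps/4-o(1).\qedhere$$
\end{proof}

Suppose that $\psi_i$ is $\fc(X_i)$-measurable with $H(\psi_i)<b_i$ for $i\in I\cap\hat\ell$, and put $\psi_i=X_i$ for $i>\ell$. The tables $f_i$ are independent. So we can replace the outputs $Y_i$ by $\psi_i$ one at a time, conditioning on the other tables and applying Proposition~\ref{pro:domination}. This gives
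\begin{equation}\label{eq:all}
\liminf_{n\to\infty}\EE_f\,\iota(Y_I)\geq\iota(\psi_I).
\end{equation}
It remains to construct one good tuple $\psi$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the induction over coordinates from \cite{Ma07,Ku19}. Let $0<2\eps<\min_ib_i$. We construct tuples $\alpha^i=(\psi_1,\dots,\psi_i,X_{i+1},\dots,X_k)$ such that
\begin{equation}\label{eq:induction}
\iota(\alpha^i_I)\geq\min_{J\subset I\cap\{1,\dots,i\}}\bigl(h_{I\setminus J}+b_J\bigr)-3i\eps,\qquad I\subset\hat k.
\end{equation}
This holds for $\alpha^0=X$. Given $\alpha^{i-1}$, apply Lemma~\ref{lem:hash} with $\xi=X_i$ and $\rho=b_i-2\eps$, taking as side observables all $\eta=\alpha^{i-1}_{I\setminus\{i\}}$. We get $\psi_i$ with $H(\psi_i)<b_i$ and
$$\iota(\psi_i,\eta)\geq\iota(X_i,\eta)-\iota(X_i|\psi_i,\eta)\geq\min\bigl(\iota(X_i,\eta),\,\iota(\eta)+b_i\bigr)-3\eps.$$
This proves \eqref{eq:induction} when $i\in I$. The sets $I$ without $i$ are unaffected.

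By \eqref{eq:all} and \eqref{eq:induction} for $i=\ell$, and since $\eps$ is arbitrary,
$$\liminf_{n\to\infty}\EE_f\,\iota(Y_I)\geq(h*b)_I.$$
By Proposition~\ref{pro:upper} and boundedness, $\EE_f\bigl(\iota(Y_I)-(h*b)_I\bigr)^+\to0$. Together, these give $\EE_f|\iota(Y_I)-(h*b)_I|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:windows}]
For two encodings put $d(f,f')=\sum_i\PP(f_i(x)\neq f'_i(x))$, and denote their outputs by $Y$ and $Y'$. Let the observable $\Delta$ equal $(f(x),f'(x))$ where the two label vectors differ, and be blank elsewhere. Each of $(Y_I,\Delta)$ and $(Y'_I,\Delta)$ is obtained from the other by a channel. By (I1) and (I3), $|\iota(Y_I)-\iota(Y'_I)|\leq H(\Delta)$. So there is $t>0$, independent of $n$, such that $d(f,f')\leq2t$ implies $|\iota(Y_I)-\iota(Y'_I)|\leq\eps/2$ for all $I$.

Let $\gc$ be the set of encodings whose profile is within $\eps/2$ of $h*b$. By Theorem~\ref{thm:main}, it has probability at least $1/2$ for large $n$. Take $\delta<\delta'<\min_{i\leq\ell}h_i$ and $u=e^{-\delta'|F_n|}$. Call an atom of $\pc_i\un$ \emph{light} if its measure is at most $u$. By the Shannon--McMillan theorem, the measures of the other atoms, over all $i\leq\ell$, add up to at most $t$ for large $n$.

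Let $g(f)$ be the distance of $f$ from $\gc$ when only light atoms are counted in $d$. A change of one label changes $g$ by at most the measure of its atom if the atom is light, and not at all otherwise. The squares of these bounds add up to at most $\ell u$. By the bounded differences inequality \cite{Mc89}, each of the events $g\leq\EE g-s$ and $g\geq\EE g+s$ has probability at most $\exp(-2s^2/(\ell u))$.

Since $g$ vanishes on $\gc$, we get $\EE g\leq t/2$ for large $n$. Hence $g>t$ has probability at most $\exp(-t^2/(2\ell u))$, which is eventually below $\exp(-e^{\delta|F_n|})$. If $g(f)\leq t$, then $d(f,\gc)\leq2t$, and the profile of $f$ is within $\eps$ of $h*b$.
\end{proof}

In setting (S), Lemma~\ref{lem:hash} involves one-site entropies, so the induction above does not apply. We replace it by a version of the source splitting of Rimoldi and Urbanke \cite{RU97}.

\begin{proof}[Proof of Theorem~\ref{thm:sofic}]
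Fix $I$. Ignoring the other coordinates, we may write $I=\hat k$. If no encoded coordinate remains, the lower bound below is immediate from $\iota(X_I)=h_I$. Let $X_*$ be the tuple of the coordinates that are not encoded. Fix $0<\eps<\min_ib_i$ and put $b'_i=b_i-\eps$.

For $i\leq\ell$ choose an $\fc(X_i)$-measurable observable $z_i$ with $0<H(z_i)\leq\eps$. The action is mixing, so $\fc(z_i)$ has no atoms and carries a variable $\tau_i$ uniform on $(0,1]$. Put $\tau=(\tau_i)_{i\leq\ell}$. For real $y$, let $X_i[y]$ equal $X_i$ if $\tau_i\leq y$, and be blank otherwise.

Let $N=2\ell+2$. For $s\in[0,N]^\ell$, order the \emph{pieces} $X_i[m-s_i]$, where $1\leq m\leq N+1$ and $i\leq\ell$, lexicographically by $(m,i)$. Put
$$c_{m,i}(s)=H\bigl(X_i[m-s_i]\,\big|\,\text{earlier pieces},X_*,\tau\bigr),\qquad r_i(s)=\sum_mc_{m,i}(s).$$
These functions are continuous in $s$. Consider the map that sends each $s_i$ to the point of $[0,N]$ nearest to $s_i+r_i(s)-b'_i$. By Brouwer's theorem it has a fixed point $s$, which we use from now on. At this point, $r_i\leq b'_i$ if $s_i<N$, and $r_i\geq b'_i$ if $s_i>0$.

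The numbers $0,s_1,\dots,s_\ell,N$ leave a gap $(u,v)$ of length at least $2$. Put $J=\{i:s_i\geq v\}$. By round $m=\lceil u\rceil+1<v$, every encoded coordinate outside $J$ has appeared in full, while all pieces from $J$ are still blank. The chain rule gives $\sum_{i\in J}r_i=H(X_J|X_{I\setminus J},\tau)\leq h_I-h_{I\setminus J}$. Therefore
\begin{equation}\label{eq:split}
\sum_{i\leq\ell}(r_i-b'_i)^+=\sum_{i\in J}(r_i-b'_i)\leq h_I-(h*b)_I+\ell\eps.
\end{equation}

Choose $\rho_{m,i}\in[0,c_{m,i}]$ with $\sum_m\rho_{m,i}=\min(r_i,b'_i)$, and let $0<\eps'<\eps/(2N+2)$. Replace $\tau$ by a finite-valued function $\hat\tau$ of it, fine enough to increase each $c_{m,i}$ by at most $\eps'$. Note that $\iota(\hat\tau)\leq\sum_iH(z_i)\leq\ell\eps$. Lemma~\ref{lem:hash} gives $\fc(X_i)$-measurable observables $\psi_{m,i}$ with $H(\psi_{m,i})\leq\rho_{m,i}+\eps'$ and
$$\iota\bigl(X_i[m-s_i]\,\big|\,\psi_{m,i},\text{earlier pieces},X_*,\hat\tau\bigr)\leq c_{m,i}-\rho_{m,i}+2\eps'.$$
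Put $\psi_i=(\psi_{m,i})_m$ for $i\leq\ell$, so that $H(\psi_i)<b_i$, and $\psi_i=X_i$ for $i>\ell$. Summing over the pieces and using \eqref{eq:split},
$$\iota(X_I|\psi_I)\leq\iota(\hat\tau)+\sum_{i\leq\ell}(r_i-b'_i)^++\ell\eps\leq h_I-(h*b)_I+3\ell\eps.$$
Since $\iota(X_I)=h_I$, we get $\iota(\psi_I)\geq(h*b)_I-3\ell\eps$. By \eqref{eq:all}, $\liminf_n\EE_f\,\iota(Y_I)\geq(h*b)_I$.

For every $J\subset I\cap\hat\ell$, the observable $Y_I$ is $\fc(X_{I\setminus J},Y_J)$-measurable. Together with Lemma~\ref{lem:model}, this gives
$$\iota(Y_I)\leq\hout(Y_I)\leq(h*b^f)_I.$$
As $b^f\to b$, it follows that $\hout(Y_I)\to(h*b)_I$ in probability.

Finally, the proof of Theorem~\ref{thm:windows} applies to $\hout$. Indeed, $Y_I$ is a function of $(Y'_I,\Delta)$, so $\hout(Y_I)\leq\hout(Y'_I)+H(\Delta)$. For an i.i.d.\ source, the estimate on light atoms follows from the law of large numbers for windows of any shape.
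\end{proof}

\end{document}
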